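# A SHARP INERTIA THRESHOLD FOR ACCELERATING STOCHASTIC FORWARD-BACKWARD-FORWARD SPLITTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that an additional inertial term can change the order of convergence of the relaxed forward-backward-forward (FBF) method for monotone inclusions. Suppose that the method uses $d\ge2$ inertial terms, with coefficients of modulus at most $\theta$. The best worst-case residual after $N$ iterations has order $N^{-1/2}$ if $\theta<1/d$, and the optimal order $N^{-1}$ if $\theta>1/d$. The lower bound also covers $d=1$ and adaptive parameters, so for every $d$ there is a coefficient range in which $d+1$ terms accelerate and $d$ terms cannot. In particular, the double inertial algorithm of Gibali, Ogwo and Shehu attains the optimal rate with one negative and one positive inertial parameter, both bounded away from modulus one. Neither extrapolation can do this alone. With a stochastic oracle and constant step size and relaxation, the same threshold separates sample complexity $\Omega(\varepsilon^{-4})$ from $O(\varepsilon^{-2}\log^2(1/\varepsilon))$.

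**Keywords.** Double inertia; multi-step inertia; forward-backward-forward splitting; monotone inclusion; acceleration; oracle complexity.

## 1. Introduction

This paper concerns the inclusion
$$0\in(A+V)(x^*)\tag{1.1}$$
in a separable real Hilbert space $\mathcal H$. The operator $A$ is maximally monotone, $V$ is monotone and $L$-Lipschitz, and $V$ may be available only through samples. We assume that a solution $x^*$ lies within distance $D$ of the initial point, and measure accuracy by
$$\operatorname{res}(x)=\operatorname{dist}\big(0,(A+V)(x)\big).$$

**Deterministic template.** Tseng's FBF method [21] finds a point with residual $O(LD/\sqrt N)$ in $N$ iterations [17]. The optimal order is $LD/N$. It is attained by anchoring [4, 25], and by corrections that reuse earlier query points or operator values [14, 23].

**Inertial acceleration.** Inertial methods [1, 2, 19] are more restricted. They apply the unchanged basic step at an extrapolated point
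$$y_k=x_k+\sum_{j=1}^{d}a_{k,j}(x_{k+1-j}-x_{k-j}).\tag{1.2}$$
We call $d$ the *depth*; see [6, 12] for convergence results with $d>1$. Lower bounds of order $N^{-1/2}$ are known for stationary methods with finite memory [10] and for extragradient with variable step sizes [11]. Negative momentum is known to stabilize gradient descent-ascent [9, 20].

**Stochastic settings.** Cui *et al.* [7] analyzed stochastic relaxed FBF with single inertia. Under bounded variance, recursive regularization reaches residual $\varepsilon$ with a leading sample cost of essentially $\sigma^2\varepsilon^{-2}\log^3(1/\varepsilon)$ [5, 13, 15]. Yoon and Loizou [24] obtain a squared logarithm by dual anchoring, assuming that each sample operator is monotone and Lipschitz.

**Double inertia.** Building on deterministic work such as [22], Gibali, Ogwo and Shehu [8] introduced the algorithm DI-SRIFBF, which uses
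$$p_k=x_k+\beta_k(x_k-x_{k-1}),\qquad y_k=p_k+\gamma_k(p_k-p_{k-1}).\tag{1.3}$$
This is (1.2) with $d=2$ and
$$a_{k,1}=(1+\beta_k)(1+\gamma_k)-1,\qquad a_{k,2}=-\gamma_k\beta_{k-1}.\tag{1.4}$$
Their experiments favor double over single inertia. Their rate, $O(1/N)$ for the best *squared* residual, is however the rate of FBF without inertia.

**Gaps and contributions.** To our knowledge, no earlier result shows that a second inertial term improves the order of the worst-case rate for (1.1). We prove the following.

1. **A sharp threshold.** For $d\ge2$ and $|a_{k,j}|\le\theta$, the best rate is $\Theta(N^{-1/2})$ if $\theta<1/d$ and $\Theta(N^{-1})$ if $\theta>1/d$ (Theorem 6.1).
2. **Double versus single inertia.** For every step size and relaxation in the usual FBF range, there is $\theta<1$ such that DI-SRIFBF attains the rate $O(1/N)$ with $\beta_k\in[-\theta,0)$ and $\gamma_k\in(0,\theta]$. Single inertia of modulus at most $\theta$ cannot improve on $N^{-1/2}$ (Theorem 6.2).
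3. **Sample complexity.** Above the threshold, $O(LD/\varepsilon+\sigma^2\varepsilon^{-2}\log^2(2+LD/\varepsilon))$ samples suffice under bounded variance alone. Below it, methods with constant step size and relaxation need $\Omega(\sigma^2L^2D^2\varepsilon^{-4})$ samples (Corollary 4.5 and Theorem 5.3).

**Technical highlights.** We choose coefficients of alternating sign whose moduli sum to nearly one. The odd and even iterates then form two slowly moving sequences. A small dependence on parity gives them different speeds, and a weak attraction between them damps rotations. As in dual anchoring [23, 24], the attraction is inversely proportional to the remaining time. The Lyapunov function compares the iterates with a moving average of points on the graph of $A+V$. The remaining terms are controlled by a frequency inequality, in the spirit of [16].

**Organization.** Section 2 contains preliminaries, and Section 3 constructs the schedules. Section 4 proves acceleration, Section 5 gives the lower bounds, and Section 6 combines them. Section 7 discusses limitations.

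## 2. Preliminaries

We write $\mathbf 1=(1,1)^\top$, and $e_j$ for coordinate vectors. Real $2\times2$ matrices act on $\mathcal H^2$ in the natural way. For $a\in\mathbb R^2$, $v\in\mathcal H$ and $Y\in\mathcal H^2$, put $av=(a_1v,a_2v)$ and $a^\top Y=a_1Y_1+a_2Y_2$. For positive definite $M$, put $\|Y\|_M^2=\langle Y,MY\rangle$.

**Assumption 2.1 (Stochastic oracle).** *A query at $x$ returns $V_\xi(x)$ for a fresh independent sample $\xi$, where $\mathbb EV_\xi(x)=V(x)$ and $\mathbb E\|V_\xi(x)-V(x)\|^2\le\sigma^2$.*

The exact oracle is the case $\sigma=0$. We use the following form of the transportation formula [3].

**Lemma 2.2 (Averaged graph points).** *Let $\Pi$ be a finitely supported probability measure on the graph of a monotone operator. Let $(u,v)$ be its mean and $\mathcal C=\int\langle g-v,z-u\rangle\,d\Pi(z,g)$. Then $\mathcal C\ge0$, and $\langle g'-v,z'-u\rangle\ge-\mathcal C$ for every graph point $(z',g')$.*

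*Proof.* Integrating $\langle g'-g,z'-z\rangle\ge0$ in $(z,g)$ gives the second assertion. Integrating again in $(z',g')$ gives $2\mathcal C\ge0$. ∎

## 3. The Algorithm

**Algorithm 1 (Stochastic relaxed FBF of depth $d$).** Set $x_j=x_0$ for $j<0$. For $k=0,\dots,N-1$:

1. Compute $y_k$ by (1.2).
2. Average $m_k$ fresh samples at $y_k$ to obtain $\mathcal V_k$.
3. Set $z_k=(\mathrm{Id}+\lambda A)^{-1}(y_k-\lambda\mathcal V_k)$.
4. Average $m_k$ fresh samples at $z_k$ to obtain $\mathcal W_k$.
5. Set $x_{k+1}=(1-\rho)y_k+\rho\big(z_k-\lambda(\mathcal W_k-\mathcal V_k)\big)$.

Steps 2–5 are those of [8]. Except in Section 5, the parameters $\lambda>0$ and $\rho\in(0,2)$ are constant, and
$$\ell:=\lambda L<1,\qquad h:=\rho\lambda,\qquad \chi:=\frac1{\rho(1+\ell)}.$$
Define
$$g_k=\rho\big(y_k-z_k-\lambda\mathcal V_k+\lambda V(z_k)\big),\qquad n_k=h\big(\mathcal W_k-V(z_k)\big),\qquad n_k'=h\big(\mathcal V_k-V(y_k)\big).$$
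Given the history before step $k$, both $n_k$ and $n_k'$ are centered, with second moment at most $h^2\sigma^2/m_k$. All iterates are square integrable.

**Lemma 3.1 (One FBF step).** *We have $g_k\in h(A+V)(z_k)$ and $x_{k+1}=y_k-g_k-n_k$. Moreover, with $C=C(\ell,\rho)$,*
$$\|y_k-z_k\|\le C(\|g_k\|+\|n'_k\|),\qquad \langle g_k,y_k-z_k\rangle\ge\chi\|g_k\|^2-C\|n_k'\|(\|g_k\|+\|n_k'\|).$$

*Proof.* The first two assertions follow from steps 3 and 5. Put $a=(g_k+n_k')/\rho$ and $b=y_k-z_k$. Then $\|a-b\|\le\ell\|b\|$, so $(1-\ell)\|b\|\le\|a\|\le(1+\ell)\|b\|$ and
$$2\langle a,b\rangle\ge\|a\|^2+(1-\ell^2)\|b\|^2\ge\frac{2\|a\|^2}{1+\ell}.$$
Substitute $g_k=\rho a-n_k'$. ∎

**Admissible profiles.** Let $d\ge2$. A *profile* is a vector $c\in\mathbb R^d$ with positive entries summing to one. Set
$$Q_c(\zeta)=(1+\zeta)\Big(1-\sum_{j=1}^dc_j\zeta^j\Big),\qquad H_c=\inf_{|\zeta|=1,\ \zeta\ne\pm1}\operatorname{Re}\frac1{Q_c(\zeta)}.$$
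We have the factorization
$$Q_c(\zeta)=(1-\zeta^2)R_c(\zeta),\qquad R_c(\zeta)=\sum_{l=0}^{d-1}\Big(\sum_{j>l}c_j\Big)\zeta^l.$$
The polynomial $R_c$ has no zero in the closed unit disc. Indeed, $\sum_j c_j\zeta^j=1$ holds there only at $\zeta=1$, and $R_c(1)>0$. We call $c$ *admissible* if
$$H_c+\chi>1.\tag{3.1}$$

**Lemma 3.2 (Examples).**

*(i) If $\rho(1+\ell)\le1$, then $c=(1-t)(1/d,\dots,1/d)+te_1$ is admissible for every $t\in(0,1)$.*

*(ii) If $\rho(1+\ell)<2$, then $c=(1-t,t)$ is admissible for all small $t>0$. If $\rho(1+\ell)\le1$, it is admissible for all $t\in(0,1/2)$.*

*Proof.* By conjugation it suffices to take $\zeta=e^{\mathrm i\psi}$ with $0<\psi<\pi$.

(i) For the uniform profile, the identity $(1+\zeta)/(1-\zeta)=\mathrm i\cot(\psi/2)$ gives
$$\operatorname{Re}Q=\frac{\cot(\psi/2)}d\big((d+1)\sin\psi-\sin((d+1)\psi)\big)\ge0.$$
Since $Q_c$ is affine in $c$, the stated profile satisfies $\operatorname{Re}Q_c\ge t\operatorname{Re}(1-\zeta^2)=2t\sin^2\psi$. Also $|Q_c|\le2d\sin\psi$. Hence $H_c\ge t/(2d^2)>0$, while $\chi\ge1$.

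(ii) Here $Q_c=(1-\zeta^2)(1+t\zeta)$, so
$$\operatorname{Re}\frac1{Q_c}=\frac{1+2t\cos\psi}{2|1+t\zeta|^2}\ge\frac12-\frac{t^2}{2(1-t)^2}.$$
Both assertions follow. ∎

**Alternating schedules.** Fix a profile $c$ and $\delta\in(0,c_2)$. Put $c^1=c$ and $c^2=c+\delta(e_1-e_2)$. For $i=1,2$ and $0\le l<d$, let
$$T_l^i=\sum_{j>l}c_j^i,\qquad E_i=\sum_{l\text{ even}}T_l^i,\qquad O_i=\sum_{l\text{ odd}}T_l^i.$$
Define
$$w=\frac{(O_2,O_1)^\top}{O_1+O_2},\qquad W=\operatorname{diag}(w),\qquad M=W\begin{pmatrix}E_1&-O_1\\-O_2&E_2\end{pmatrix},\qquad \Lambda=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$
The matrix $M$ is symmetric. It is positive definite because $E_i-O_i=\sum_{j\text{ odd}}c_j^i>0$.

**Lemma 3.3 (Choice of the attraction).** *There exist $K>0$, $\nu\ge4$, $\mu>0$ and $\varphi\in(0,3/2]^2$ such that $\pi=W\varphi$ is a probability vector and*
$$B:=K\Lambda+\nu\big(M\mathbf 1\pi^\top-w\varphi^\top M\big)-M$$
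*satisfies $B+B^\top\succ0$ and $B\varphi=\mu w$.*

*Proof.* Let $w_\perp=(w_2,-w_1)^\top$ and $\alpha=-w_\perp^\top M\mathbf 1=w_1w_2\delta>0$. For small $\eta>0$, set
$$\varphi=\mathbf 1+\eta w_\perp,\qquad \nu=\eta^{-2},\qquad K=\frac{\nu\alpha\,\pi^\top\varphi+w_\perp^\top M\varphi}{\eta}.$$
Then $w^\top\varphi=1$, and $K\sim\alpha\eta^{-3}$ as $\eta\to0$. Since $w_\perp^\top\Lambda\varphi=\eta$, the choice of $K$ gives $w_\perp^\top B\varphi=0$. Thus $B\varphi=\mu w$ with $\mu=\varphi^\top B\varphi$.

At $\eta=0$, the matrix $M\mathbf 1\pi^\top-w\varphi^\top M$ is skew-symmetric. The symmetric part of $B-K\Lambda$ is therefore $O(\eta^{-1})$. Moreover,
$$\mathbf 1^\top B\mathbf 1=\alpha\eta^{-1}-\mathbf 1^\top M\mathbf 1.$$
In the basis $\mathbf 1,(1,-1)^\top$, the quadratic form of $B$ thus has diagonal entries asymptotic to $\alpha\eta^{-1}$ and $4\alpha\eta^{-3}$, and off-diagonal entries $O(\eta^{-1})$. It is positive definite for small $\eta$, and then $\mu>0$. ∎

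Round $r$ consists of step $2r$, of *type* 1, and step $2r+1$, of *type* 2. Write $r(k)$ and $i(k)$ for the round and the type of step $k$. Given $\tau_*\ge\nu$, put
$$R=\lceil N/2\rceil,\qquad \tau_r=\tau_*+R-r,\qquad \kappa_r=1/\tau_r.$$
Our schedule is
$$a_{k,1}=-c_1^{i(k)}+\frac{K\kappa_{r(k)}}{w_{i(k)}},\qquad a_{k,j}=(-1)^jc_j^{i(k)}\quad(2\le j\le d).\tag{3.2}$$

**Remark 3.4 (Depth two).** For $d=2$, the schedule gives
$$y_k=x_{k-1}+c_2^{i(k)}(x_k-x_{k-2})+\frac{K\kappa_{r(k)}}{w_{i(k)}}(x_k-x_{k-1}).$$
Each parity class receives momentum from the other class and is weakly attracted to it.

## 4. Convergence Analysis

We analyze Algorithm 1 with schedule (3.2). If $N$ is odd, we append one step with exact evaluations, for the analysis only. Until the last step of Theorem 4.4, constants may depend on $c,\ell,\rho,\delta$, but not on $\tau_*$, $N$ or the problem.

**Two slow variables.** Put $\Delta_k=x_{k+1}-x_{k-1}$, so that $\Delta_k=0$ for $k<0$, and
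$$f_k=g_k+n_k-\frac{K\kappa_{r(k)}}{w_{i(k)}}(x_k-x_{k-1}).\tag{4.1}$$
Since $T_0^i=1$ and $T^i_{j-1}-T^i_j=c^i_j$, with $T_d^i=0$, the iteration is equivalent to
$$\sum_{l=0}^{d-1}(-1)^lT_l^{i(k)}\Delta_{k-l}=-f_k.\tag{4.2}$$
For $k\ge-2$, define $q_k=\sum_{l<d}(-1)^lT_l^{i(k)}x_{k+1-l}$. Then (4.2) reads $q_k=q_{k-2}-f_k$.

Let $\mathbf q^k\in\mathcal H^2$ contain $q_{k-2}$ in position $i(k)$ and $q_{k-1}$ in the other position. Similarly, let $\mathbf x^k$ contain $x_{k-1}$ in position $i(k)$ and $x_k$ in the other position. Define
$$X^k=M^{-1}W\mathbf q^k,\qquad \bar X_k=\tfrac12\big(X^k_{i(k)}+X^{k+1}_{i(k)}\big),\qquad o_k=\bar X_k-x_{k+1}.$$

**Lemma 4.1 (Decomposition).** *We have $X^0=\mathbf 1x_0$ and*
$$M(X^{k+1}-X^k)=-w_{i(k)}e_{i(k)}f_k.\tag{4.3}$$
*The components of $X^k-\mathbf x^k$ are linear combinations of $\Delta_{k-1},\dots,\Delta_{k-d}$, and $o_k$ is a linear combination of $\Delta_k,\dots,\Delta_{k-d}$. The coefficients depend only on $c$, $\delta$ and the parity of $k$. They are smooth in $\delta$ near $0$, and those of $o_k$ are independent of $k$ when $\delta=0$.*

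*Proof.* Equation (4.3) restates $q_k-q_{k-2}=-f_k$. In $W\mathbf q^k$, replace each iterate by whichever of $x_{k-1},x_k$ has the same parity. The result is $M\mathbf x^k$. Each replacement changes an iterate by a sum of some of $\Delta_{k-1},\dots,\Delta_{k-d}$. This proves the assertions on $X^k$, and the one on $o_k$ follows. When $\delta=0$, the two types have identical coefficients. ∎

**The frequency inequality.** Fix $t\le R$. For sequences indexed by $0\le k<2t$, use the inner product
$$[a,b]=\sum_{k<2t}w_{i(k)}\kappa_{r(k)+1}^2\langle a_k,b_k\rangle.$$
By (4.2) and Lemma 4.1, there are deterministic lower triangular matrices $\mathsf D,\mathsf S$ such that $\Delta=\mathsf Df$ and $o=\mathsf Sf$.

**Lemma 4.2 (Memory bound).** *There is a constant $C_c$, depending only on $c$, with the following property. If $\delta+1/\tau_*\le1/C_c$, then $\mathsf D$ and $\mathsf S$ have norm at most $C_c$ for this inner product, and*
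$$[a,\mathsf Sa]\ge\big(H_c-C_c(\delta+1/\tau_*)\big)[a,a]\qquad\text{for all }a.$$

*Proof.* First take $\delta=0$ and constant weights. Regard $f$ as an arbitrary input to (4.2), and translate so that $x_0=0$. Let $f(z)$ be its generating function. The sequences $(\Delta_k)$, $(x_{k+1})$ and $(q_k)$ have generating functions
$$-\frac{f(z)}{R_c(-z)},\qquad-\frac{f(z)}{Q_c(-z)},\qquad-\frac{f(z)}{1-z^2}.$$
Writing $E=E_1=E_2$ and $O=O_1=O_2$, we have
$$\bar X_k=\frac{E(q_k+q_{k-2})/2+Oq_{k-1}}{E^2-O^2}.$$
Thus $\mathsf S$ is a Toeplitz matrix with symbol
$$S(z)=\frac1{Q_c(-z)}-\frac{E(1+z^2)/2+Oz}{(E^2-O^2)(1-z^2)}.$$
The second term is purely imaginary for $|z|=1$, $z\ne\pm1$. By Lemma 4.1, $S$ is also a polynomial divided by $R_c(-z)$, so it is analytic on the closed unit disc. Hence $H_c$ is finite and $\operatorname{Re}S\ge H_c$ on the circle. Parseval's identity, applied after extending $a$ by zero, proves the bounds in this case, uniformly in $t$.

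In general, $\mathsf D=-\mathsf T^{-1}$ and $\mathsf S=-\mathsf O\mathsf T^{-1}$, where $\mathsf T$ and $\mathsf O$ are the matrices of bandwidth at most $d$ given by (4.2) and Lemma 4.1. Conjugate them by the diagonal matrix with entries $\sqrt{w_{i(k)}}\,\kappa_{r(k)+1}$. Since $w_i=\frac12+O(\delta)$, two such entries at distance at most $d$ have ratio $1+O(\delta+1/\tau_*)$. The conjugated matrices therefore differ from their Toeplitz counterparts by $O(\delta+1/\tau_*)$ in norm, with constants depending only on $c$. A Neumann series completes the proof. ∎

**Lyapunov analysis.** We define probability measures on the graph of $h(A+V)$; the algorithm does not compute them. Let $\Pi_0$ be the unit mass at $(x^*,0)$. To obtain $\Pi_{r+1}$, multiply $\Pi_r$ by $1-\nu\kappa_r$, and add mass $\nu\kappa_r\pi_{i(k)}$ at $(z_k,g_k)$ for $k=2r,2r+1$.

Let $u_r,v_r,\mathcal C_r$ be the quantities of Lemma 2.2 for $\Pi_r$, and set
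$$Y_r=X^{2r}-\mathbf 1u_r,\qquad P_r=\tau_rv_r+\nu\varphi^\top MY_r,\qquad G_r=Y_r+\varphi P_r/\mu.$$
Our Lyapunov function is
$$\Phi_r=\frac12\|Y_r\|_M^2+\frac{\|P_r\|^2}{2\nu\mu}+\frac{2\tau_r}{3\nu}\mathcal C_r.\tag{4.4}$$
Remainders will be measured by
$$Z_r^2=\|Y_r\|^2+\|P_r\|^2,\qquad \Gamma_r^2=\sum_{k=2r}^{2r+1}\big(\|g_k\|^2+\|y_k-z_k\|^2+\|n_k\|^2\big)+\sum_{k=2r-d}^{2r+1}\|\Delta_k\|^2.$$
Since $\mathcal C_r\ge0$, we have $Z_r^2\le C\Phi_r$. Also $\Phi_0\le CD^2$.

**Lemma 4.3 (Descent over one round).** *With $\mathbf n_r=(n_{2r},n_{2r+1})$,*
$$\Phi_{r+1}\le(1-2\kappa_r)\Phi_r-\sum_{k=2r}^{2r+1}w_{i(k)}\langle g_k,o_k+y_k-z_k-g_k\rangle-\langle G_r,W\mathbf n_r\rangle+\mathcal R,$$
*where*
$$|\mathcal R|\le C\big(\|\mathbf n_r\|\Gamma_r+\kappa_rZ_r\Gamma_r+\kappa_r\Gamma_r^2+\kappa_r^2Z_r^2\big).\tag{4.5}$$

*Proof.* Drop the index $r$, and mark round $r+1$ by a subscript $+$. Label the two steps by their types, so that $g=(g_1,g_2)$ and $f=(f_1,f_2)$. The symbol $\mathcal R$ denotes any term satisfying (4.5). Put
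$$\hat g=g-\mathbf 1v,\qquad I_i=\langle\hat g_i,z_i-u\rangle,\qquad \bar Y_i=\bar X_i-u.$$

By the definition of $P$, we have $v=\kappa(P-\nu\varphi^\top MY)=O(\kappa Z)$. Lemma 4.1 and (4.1) give $X^{2r+2}-X^{2r}=O(\Gamma)$ and
$$z_i-u=Y_i+O(\Gamma),\qquad \bar Y=Y+O(\Gamma),\qquad Wf=W(\hat g+\mathbf n)+wv+\kappa K\Lambda Y+O(\kappa\Gamma).\tag{4.6}$$
The update of $\Pi$ gives
$$u_+-u=\nu\kappa\pi^\top Y+O(\kappa\Gamma),\qquad v_+-v=\nu\kappa\pi^\top\hat g.\tag{4.7}$$
Finally, $B\varphi=\mu w$ implies $BG=BY+wP$, and hence
$$wv+\kappa K\Lambda Y+\nu\kappa M\mathbf 1\pi^\top Y=\kappa(BG+MY).\tag{4.8}$$

**Step 1 (The first term of $\Phi$).** Apply (4.3) twice with $u$ fixed, and then replace $u$ by $u_+$. Using (4.6)–(4.8), we obtain
$$\begin{aligned}\tfrac12\|Y_+\|_M^2&=\tfrac12\|Y\|_M^2-\langle\bar Y,Wf\rangle-\nu\kappa\langle Y,M\mathbf 1\pi^\top Y\rangle+\mathcal R\\&=\tfrac12(1-2\kappa)\|Y\|_M^2-\kappa\langle Y,BG\rangle-\langle\bar Y,W(\hat g+\mathbf n)\rangle+\mathcal R.\end{aligned}$$
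Since $\bar Y_i=(z_i-u)+(o_i+y_i-z_i-g_i-n_i)$, the last inner product is
$$\langle\bar Y,W(\hat g+\mathbf n)\rangle=\sum_iw_i\big(I_i+\langle g_i,o_i+y_i-z_i-g_i\rangle\big)+\langle Y,W\mathbf n\rangle+\mathcal R.$$

**Step 2 (The second term).** The same identities give
$$MY_+=(1-\kappa)MY-W(\hat g+\mathbf n)-\kappa BG+O(\kappa\Gamma).$$
In $P_+=(\tau-1)v_++\nu\varphi^\top MY_+$, the leading terms in $\hat g$ cancel because $\varphi^\top W=\pi^\top$. Thus
$$P_+=(1-\kappa)P-\nu\kappa\varphi^\top BG-\nu\pi^\top\mathbf n+O(\kappa\Gamma+\kappa^2Z),$$
and so
$$\frac{\|P_+\|^2}{2\nu\mu}=(1-2\kappa)\frac{\|P\|^2}{2\nu\mu}-\big\langle\varphi P/\mu,\ \kappa BG+W\mathbf n\big\rangle+\mathcal R.$$

**Step 3 (The third term).** We have the exact identity
$$\mathcal C_+=(1-\nu\kappa)\mathcal C+\nu\kappa\sum_i\pi_iI_i-\langle v_+-v,u_+-u\rangle.$$
Both $\kappa I_i$ and $\tau\langle v_+-v,u_+-u\rangle$ are $O(\kappa(\Gamma+\kappa Z)(Z+\Gamma))$, so they satisfy (4.5). Therefore
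$$\frac{2(\tau-1)}{3\nu}\mathcal C_+=(1-2\kappa)\frac{2\tau}{3\nu}\mathcal C-\frac23\Big(1-\frac1\nu-\kappa\Big)\mathcal C+\frac23\sum_i\pi_iI_i+\mathcal R.$$
Since $\kappa\le1/\nu\le1/4$, the second term on the right is at most $-\mathcal C/3$.

**Step 4 (Summation).** Add the three estimates. Apart from the terms in the statement, what remains is at most
$$-\kappa\langle G,BG\rangle-\sum_i\big(w_i-\tfrac23\pi_i\big)I_i-\tfrac13\mathcal C.$$
The first term is nonpositive by Lemma 3.3. The numbers $w_i-\frac23\pi_i$ are nonnegative and sum to $1/3$, and $I_i\ge-\mathcal C$ by Lemma 2.2. The whole expression is therefore nonpositive. ∎

**Theorem 4.4 (Acceleration by inertia).** *Let Assumption 2.1 hold, let $c$ be admissible, and let $\epsilon_0>0$. One can choose $\delta$, $\tau_*$ and $C$, depending only on $c,\ell,\rho,\epsilon_0$, so that for every $N$ the schedule (3.2) satisfies $|a_{k,j}-(-1)^jc_j|\le\epsilon_0$ and*
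$$\mathbb E\operatorname{res}(z_{N-1})^2\le C\left(\frac{D^2}{\lambda^2N^2}+\sum_{k=0}^{N-1}\frac{\sigma^2}{m_k(N-k)^2}\right).\tag{4.9}$$

*Proof.* **Step 1 (Parameters).** Put $4\varsigma=H_c+\chi-1>0$. Fix $\delta\le\epsilon_0/2$ so small that, for all large $\tau_*$, Lemma 4.2 applies with $C_c(\delta+1/\tau_*)\le\varsigma$. Then fix the constants of Lemma 3.3. We choose $\tau_*$ last. The bound on the coefficients holds once $\tau_*$ is large.

**Step 2 (Weighted sums).** Put $U_r=\kappa_r^2\mathbb E\Phi_r$. For $t\le R$, write $|a|_*^2=\mathbb E[a,a]$ and
$$|\Gamma|_*^2=\sum_{r<t}\kappa_{r+1}^2\mathbb E\Gamma_r^2,\qquad \Sigma=\sum_{k<N}\kappa_{r(k)+1}^2\frac{h^2\sigma^2}{m_k},\qquad \mathcal N^2=\Sigma+\sum_{r<t}\kappa_r^2U_r.$$
Since $\kappa_{r+1}\le2\kappa_r$, we have $\sum_{r<t}\kappa_{r+1}^2\kappa_r^2\mathbb EZ_r^2\le C\mathcal N^2$.

The vector $G_r$ is determined before round $r$, so $\mathbb E\langle G_r,W\mathbf n_r\rangle=0$. Also $(1-2\kappa_r)\kappa_{r+1}^2\le\kappa_r^2$. Multiply Lemma 4.3 by $\kappa_{r+1}^2$, take expectations and sum. By Cauchy–Schwarz,
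$$U_t+\mathbb E[g,o+y-z-g]\le U_0+C\big(\mathcal N|\Gamma|_*+|\Gamma|_*^2/\tau_*+\mathcal N^2\big).\tag{4.10}$$

**Step 3 (Absorption).** Lemmas 3.1 and 4.2, together with (4.6), yield
$$|\Gamma|_*\le C(|g|_*+|f|_*+\mathcal N),\qquad |f-g|_*\le C(\mathcal N+|\Gamma|_*/\tau_*).$$
For large $\tau_*$, it follows that
$$|\Gamma|_*\le C(|g|_*+\mathcal N),\qquad |f-g|_*\le C(\mathcal N+|g|_*/\tau_*).$$
Write $o=\mathsf Sg+\mathsf S(f-g)$. The same two lemmas give
$$\mathbb E[g,o+y-z-g]\ge(3\varsigma-C/\tau_*)|g|_*^2-C\mathcal N|g|_*-C\mathcal N^2.$$
Insert these bounds into (4.10), fix $\tau_*$ large enough, and apply Young's inequality. For every $t\le R$, we get
$$U_t+\varsigma|g|_*^2\le U_0+C\Sigma+C\sum_{r<t}\kappa_r^2U_r.$$

**Step 4 (The last iterate).** Since $\sum_{r<R}\kappa_r^2\le1$, the discrete Grönwall inequality gives $U_t\le C(U_0+\Sigma)$ for all $t$. Taking $t=R$, we obtain $|g|_*^2\le C(U_0+\Sigma)$.

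The weight of $g_{N-1}$ in this norm is $w_{i(N-1)}/\tau_*^2$, which is bounded below independently of $N$. Furthermore, $U_0\le CD^2/N^2$ and $\kappa_{r(k)+1}\le2/(N-k)$. Since $\operatorname{res}(z_{N-1})\le\|g_{N-1}\|/h$, inequality (4.9) follows. ∎

**Corollary 4.5 (Oracle complexity).** *Fix $\ell\in(0,1)$ and $\rho$ in Theorem 4.4, and let $0<\varepsilon\le LD$. Then $\mathbb E\operatorname{res}(z_{N-1})^2\le\varepsilon^2$ is attained with $O(LD/\varepsilon)$ iterations and*
$$O\left(\frac{LD}\varepsilon+\frac{\sigma^2}{\varepsilon^2}\log^2\Big(2+\frac{LD}\varepsilon\Big)\right)$$
*samples.*

*Proof.* With $C$ from (4.9), take
$$N=\Big\lceil\frac{\sqrt{2C}\,D}{\lambda\varepsilon}\Big\rceil,\qquad m_k=1+\Big\lfloor\frac{2C\sigma^2(1+\log N)}{\varepsilon^2(N-k)}\Big\rfloor.$$
Each of the two terms in (4.9) is then at most $\varepsilon^2/2$. Summing $2m_k$ gives the count. ∎

## 5. Lower Bounds

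In this section $d\ge1$, and the parameters $\lambda_k\in(0,1/L]$ and $\rho_k\in(0,2]$ may vary. We call the inertia *subcritical* if
$$\sum_{j=1}^d|a_{k,j}|\le b<1\qquad\text{for all }k.\tag{5.1}$$
We rescale to $L=1$ in the proofs. Identify $\mathbb R^2$ with $\mathbb C$, and take $A=0$ and $V(x)=-sx$. With exact evaluations, the method becomes
$$z_k=(1+\lambda_ks)y_k,\qquad x_{k+1}=\big(1+\rho_k\lambda_ks(1+\lambda_ks)\big)y_k.\tag{5.2}$$
For $s=\mathrm i\omega$ with $0<\omega\le1$, the operator $V$ is monotone and $1$-Lipschitz.

**Lemma 5.1 (A persistent rotation).** *Assume (5.1) and $\rho_k\lambda_k\le\bar h\le2$. Put*
$$s_0=\frac{(1-b)^2}{24d},\qquad \omega=\frac{s_0}{\sqrt{1+\bar hN}}.$$
*If $s=\mathrm i\omega$ and $x_{-d}=\dots=x_0=1$, then $|z_k|\ge1/2$ for all $k<N$.*

*Proof.* Fix the parameters and regard the iterates as real polynomials in $s$. Let $t=\bar h(1-b)/(4d)\le1/2$. We claim that $|x_{k+1}-x_k|\le t|x_k|$ for all complex $s$ with $|s|\le s_0$.

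Suppose that this holds before step $k$. Since $(1-t)^d\ge(1+b)/2$,
$$|y_k-x_k|\le bt(1-t)^{-d}|x_k|\le\frac{1+b}2\,t|x_k|.$$
In particular $|y_k|\le\frac32|x_k|$, and (5.2) gives
$$|x_{k+1}-y_k|\le3\bar hs_0|x_k|=\frac{1-b}2\,t|x_k|.$$
This proves the claim.

Now write
$$z_k=(1+\lambda_ks)\,\frac{y_k}{x_k}\prod_{0\le j<k}\frac{x_{j+1}}{x_j}.$$
The sum of the principal logarithms of these factors is an analytic logarithm $F$ of $z_k$ on $|s|\le s_0$. It satisfies $F(0)=0$ and
$$|F|\le2s_0+2Nt\le(1+\bar hN)/2.$$
The function $F(s)+F(-s)$ vanishes to second order at $0$. By the Schwarz lemma,
$$\big|\log|z_k(\mathrm i\omega)|^2\big|=|F(\mathrm i\omega)+F(-\mathrm i\omega)|\le(1+\bar hN)\,\omega^2/s_0^2=1.$$
Hence $|z_k(\mathrm i\omega)|\ge e^{-1/2}>1/2$. ∎

**Theorem 5.2 (Subcritical inertia does not accelerate).** *For each $N,d,b,L,D$, there is a problem in $\mathbb R^2$ with an exact oracle on which every run satisfying (5.1) has*
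$$\min_{k<N}\operatorname{res}(z_k)\ge\frac{(1-b)^2LD}{48d\sqrt{2N+1}}.$$
*This includes runs whose parameters are chosen adaptively or at random.*

*Proof.* Apply Lemma 5.1 with $\bar h=2$, scale to $x_0=D$, and use $\operatorname{res}(z)=\omega|z|$. The problem does not depend on the parameters, so the bound applies to any realized parameter sequence. ∎

**Theorem 5.3 (Subcritical sample complexity).** *There is $c_0=c_0(d,b)>0$ with the following property. Consider Algorithm 1 with constant $\lambda,\rho$, and with predetermined $N$, batch sizes and coefficients satisfying (5.1). All of these may depend on $L,D,\sigma,\varepsilon$. If $\varepsilon\le c_0LD$ and $\mathbb E\operatorname{res}(z_{N-1})^2\le\varepsilon^2$ on every problem satisfying Assumption 2.1, then*
$$\sum_{k<N}m_k\ge c_0\frac{\sigma^2L^2D^2}{\varepsilon^4}.$$

*Proof.* Use the rotation of Lemma 5.1 with $\bar h=h$ and $x_0=D$. Add independent noise $\pm\sigma$, with equal probabilities, to each sample. For $0\le j\le N-2$, let $\Psi_j\in\mathbb C$ be the change in $z_{N-1}$ caused by adding $1$ to $x_{j+1}$. By linearity and independence,
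$$\varepsilon^2\ge\omega^2\Big(\frac{D^2}4+h^2\sigma^2\sum_j\frac{|\Psi_j|^2}{m_j}\Big).\tag{5.3}$$

Take any block of $d+1$ consecutive indices in $\{0,\dots,N-2\}$. Start the noiseless recursion from zero, and for each $j$ in the block add to $x_{j+1}$ the number that makes it equal to $1$. During the block $|y_j|\le2$, so these numbers have modulus at most $4$. After the block, the last $d+1$ iterates equal $1$, and Lemma 5.1 gives $|z_{N-1}|\ge1/2$. Hence the sum of $|\Psi_j|$ over the block is at least $1/8$.

Summing over disjoint blocks and using Cauchy–Schwarz, we find
$$\sum_j\frac{|\Psi_j|^2}{m_j}\ge\frac{\lfloor(N-1)/(d+1)\rfloor^2}{64\sum_km_k}.$$
The first term of (5.3) gives $1+hN\ge s_0^2D^2/(4\varepsilon^2)$. For small $c_0$, this forces $hN\ge1$ and $N\ge2(d+1)$. The second term then gives
$$\sum_km_k\ge c'\frac{\sigma^2(1+hN)}{\varepsilon^2}$$
with $c'=c'(d,b)>0$. Combining the two bounds proves the theorem. ∎

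We also need the classical bound of order $1/N$; compare [18, 25]. A short proof suffices here.

**Lemma 5.4 (Unrestricted inertia).** *There is a problem with an exact oracle on which $\min_{k<N}\operatorname{res}(z_k)\ge LD/(2N)$ for all choices of the parameters.*

*Proof.* On $\mathbb R^{2N}$, let $A=0$ and $V(x)=\frac12\big((\mathsf U-\mathsf U^\top)x+e_1\big)$, where $\mathsf U$ is the forward shift. This operator is monotone and $1$-Lipschitz. The indicator vector of the even coordinates is a zero, with norm $\sqrt N$.

Start at $0$. Each evaluation enlarges the support by at most one coordinate, so $z_k$ has last coordinate zero for $k<N$. The $N$ odd coordinates of $V(z_k)$ therefore sum to $1/2$. Hence $\|V(z_k)\|\ge1/(2\sqrt N)$, and rescaling gives the claim. ∎

## 6. The Inertia Threshold

Fix $\ell\in(0,1)$ and $\rho$, and consider exact oracles. Define
$$\mathfrak R_N(d,\theta)=\inf_{|a_{k,j}|\le\theta}\ \sup\ \min_{k<N}\frac{\operatorname{res}(z_k)}{LD}.$$
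The infimum is over predetermined schedules of depth $d$. The supremum is over all problems (1.1) and initial points within distance $D$ of a solution.

**Theorem 6.1 (Sharp threshold).** *Let $\rho(1+\ell)\le1$. Then, with constants independent of $N$,*
$$\mathfrak R_N(d,\theta)\asymp\begin{cases}N^{-1/2},&\text{if }d\ge1\text{ and }0\le\theta<1/d,\\[2pt] N^{-1},&\text{if }d\ge2\text{ and }\theta>1/d.\end{cases}$$
*In particular, for every $d\ge1$ and $1/(d+1)<\theta<1/d$, depth $d+1$ attains the optimal order, while depth $d$ has the same order as FBF without inertia.*

*Proof.* Let $\theta<1/d$. The lower bound is Theorem 5.2 with $b=d\theta$. For the upper bound, use no inertia. Lemma 3.1 and monotonicity give
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-(2\chi-1)\|g_k\|^2,$$
and summation yields the rate $N^{-1/2}$.

Let $\theta>1/d$. By Lemma 3.2(i), there is an admissible profile with $\max_jc_j<\theta$. Theorem 4.4 with $\epsilon_0=\theta-\max_jc_j$ gives the upper bound, and Lemma 5.4 gives the lower bound. ∎

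We now return to the sequential form (1.3), initialized with $p_{-1}=x_{-1}=x_0$.

**Theorem 6.2 (Double versus single inertia).** *Let $0<\ell<1$ and $\rho(1+\ell)<2$. There is $\theta<1$, independent of $N$, such that:*

*(i) For every $N$, DI-SRIFBF satisfies (4.9) with predetermined parameters $\beta_k\in[-\theta,0)$ and $\gamma_k\in(0,\theta]$. It therefore has the complexity of Corollary 4.5.*

*(ii) If one of the sequences $(\beta_k)$, $(\gamma_k)$ is identically zero and the other lies in $[-\theta,\theta]$, then the lower bounds of Theorems 5.2 and 5.3 apply.*

*If $\rho(1+\ell)\le1$, then any $\theta\in(1/\sqrt2,1)$ can be used.*

*Proof.* Part (ii) is the case $d=1$, $b=\theta$ of Section 5.

For (i), Lemma 3.2(ii) provides an admissible profile $(1-t,t)$ with $t<1/2$. Put
$$b_*=\tfrac12\big(1-2t+\sqrt{1+4t^2}\big)\in(t,1).$$
Given the schedule of Theorem 4.4, set $\beta_{-1}=-b_*$ and define recursively
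$$\gamma_k=-\frac{a_{k,2}}{\beta_{k-1}},\qquad \beta_k=\frac{1+a_{k,1}}{1+\gamma_k}-1.$$
These parameters satisfy (1.4). The auxiliary value $\beta_{-1}$ multiplies $x_{-1}-x_{-2}=0$, so it agrees with the initialization.

If $(a_{k,1},a_{k,2})=(t-1,t)$, the recursion for $b=-\beta$ is $b\mapsto1-tb/(b+t)$. This map fixes $b_*$, where its derivative has modulus $t^2/(b_*+t)^2<1$. It therefore sends every sufficiently small closed interval centered at $b_*$ into its interior. For small $\epsilon_0$, the same interval is invariant under the actual recursion.

Thus $(\beta_k,\gamma_k)$ can be kept arbitrarily close to $(-b_*,t/b_*)$, uniformly in $k$ and $N$. Any $\theta$ with $\max\{b_*,t/b_*\}<\theta<1$ works. If $\rho(1+\ell)\le1$, we may take $t$ arbitrarily close to $1/2$, where $b_*=t/b_*=1/\sqrt2$. ∎

**Remark 6.3 (Comparison with [8]).** The values $\rho=0.8$ and $\lambda=1/(4L)$ used in the monotone experiments of [8] satisfy $\rho(1+\ell)=1$. For these values, Theorem 6.2 uses parameters of modulus at most $0.71$. With exact evaluations, it gives squared residual $O(N^{-2})$ at the last iterate, compared with $O(N^{-1})$ at the best iterate in [8]. Our parameters lie outside the hypotheses of [8]: they are not summable, and $\beta_k$ is negative.

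**Remark 6.4 (Unequal bounds).** Let $d\ge2$, and suppose that $|a_{k,j}|\le\theta_j$ with every $\theta_j>0$. If $\sum_j\theta_j<1$, Section 5 applies. If $\sum_j\theta_j>1$, take $c_j=\theta_j/\sum_l\theta_l$. Since $H_c$ is finite, this profile is admissible for all sufficiently small constant $\rho$, and Theorem 4.4 applies. The threshold is thus a total inertia of one.

## 7. Conclusion

**Summary.** Under a bound on the inertial coefficients, the number of inertial terms decides whether FBF can be accelerated. For $d\ge2$, crossing $d\theta=1$ changes the best residual rate from $N^{-1/2}$ to $N^{-1}$. With constant step size and relaxation, it also changes the sample cost from at least order $\varepsilon^{-4}$ to nearly $\varepsilon^{-2}$.

**Theory versus practice.** The accelerated schedules depend on the horizon, and the constants in our proof are large. The results concern worst-case orders. They do not explain the numerical gains reported for small positive inertial parameters.

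**Future directions.** We have not treated the critical value $\theta=1/d$, or single inertia with $\theta\ge1$. We also do not claim that $1/\sqrt2$ is the best constant for the sequential form (1.3). A horizon-free schedule that combines the optimal rate with almost sure weak convergence would be a natural next step.
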